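\documentclass[11pt,a4paper]{amsart}

\usepackage{a4wide}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Var}{\operatorname{Var}}

\numberwithin{equation}{section}

\title[The Limits of Threshold Rules]{The Limits of Threshold Rules in L\'evy Driven Multiple Entry Problems with Forced Exits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multiple entry problems with forced exits at Poisson times are solved by an entry threshold. We determine how far this extends when the state is a L\'evy process, the running payoff is non-decreasing, and the projects have general IID lifetimes. A threshold is optimal for every such process and payoff if and only if the discounted survival function of the lifetime is proportional to an infinitely divisible density, and we then give the solution in closed form. Erlang lifetimes qualify exactly when they have at most four phases. For any lifetime that does not qualify, every set which is bounded below, contains a half-line and is the closure of its interior is the optimal entry region of some problem. If the lifetime has a tail lighter than every Gaussian tail, entry regions with a bounded number of intervals cannot guarantee any positive fraction of the value.
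\end{abstract}

\maketitle

\section{Introduction}

An investor observes a state process $X$ and may start a project at any time by paying a cost $K$. The project earns $h(X_t)-C$ per unit of time until it is terminated from outside, after which she is free to start another one. Wang \cite{Wang} solved this problem for a geometric Brownian motion and exits at Poisson times. Lempa \cite{Lempa} extended the solution to linear diffusions with natural boundaries and added catastrophes, which end the investment opportunity for good. For every non-decreasing $h$, subject to mild regularity, an idle investor should enter as soon as $X$ reaches a threshold. The threshold does not depend on the proportion of exits that are catastrophes.

Poisson exits mean that a project does not age. Its lifetime acts as a refraction period in the sense of multiple stopping, see \cite{CIJ}. For exponential refraction periods, Christensen and Lempa \cite{CL} reduce the problem with infinitely many rights to a single stopping problem, and they remark that an explicit candidate solution seems out of reach for other distributions. Dahlgren and Leung \cite{DL} obtain thresholds for a fixed lifetime and a geometric Brownian motion under a convexity condition on the reward. For L\'evy processes and finitely many refracted exercises, threshold theorems are proved in \cite{LYZ,LZ}. These are sufficient conditions for particular classes of rewards. We are not aware of a published necessary and sufficient condition on the lifetime, or of a bound on how badly thresholds can perform.

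We address both questions for L\'evy processes. In logarithmic coordinates this class contains the model of \cite{Wang}, though not the general diffusions of \cite{Lempa}. Let $\bar F$ be the survival function of the lifetime $L$ and let $q>0$ be the discount rate. The decisive condition is
\begin{equation}\tag{ID}\label{ID}
\text{the probability density proportional to } e^{-qt}\bar F(t),\ t>0, \text{ is infinitely divisible.}
\end{equation}
It does not depend on $q$, and it holds exactly when the mean age of the associated renewal process is non-decreasing in time.

Our first contribution, Theorem \ref{Main}, is that thresholds are optimal for all L\'evy processes and all payoffs of the type considered in \cite{Lempa} if and only if \eqref{ID} holds. The theorem also gives an exact criterion for each individual process and, when it is met, formulas for the threshold and the value. For example, if the exit comes with the $n$th Poisson shock after entry, thresholds are always optimal for $n\le4$, and this is false for every $n\ge5$.

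Our second contribution consists of two constructions. Both use only an upward drift with downward jumps of a single size. If \eqref{ID} fails, the optimal entry region can be any set that is bounded below, contains a half-line and is the closure of its interior (Theorem \ref{Regions}). Hence, for a given lifetime, either one interval always suffices or infinitely many can be needed. If $\E e^{cL^2}<\infty$ for all $c$, as for a fixed lifetime, then regions with a given number of intervals can be forced to lose an arbitrarily large share of the value (Theorem \ref{Loss}). Such a loss is impossible for a fixed Erlang lifetime (Proposition \ref{Guarantee}).

Informally, the age matters because it is the length of time during which the investor has been unable to react to a crash. When crashes are rare, their expected cost at a given date is proportional to the mean age of the project then running. If the mean age is not monotone, starting the sequence of projects earlier can lower this cost.

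The positive part of the proof uses the representation of values as expected suprema, an idea we take from \cite{Mordecki,Surya,LZ}. Entry rules that average the payoff against the law of a running infimum are familiar from \cite{BL}. We replace that law by the convolution quotient of the laws of the continuous infimum and of the minimum over renewal epochs. For Poisson epochs this quotient is known to be a probability measure, see \cite{AI,BM}.

Sections 2 and 3 contain the probabilistic tools and the entry problem. The characterisation is proved in Section 4 and the constructions are given in Section 5. Section 6 treats particular lifetimes.

\section{The Probabilistic Setting}

Let $X$ be a real L\'evy process, started from $x$ under $\mathbf P_x$, and let $p_t$ be the law of $X_t-X_0$. The lifetimes $L,L_1,L_2,\dots$ are IID with distribution $F$ on $(0,\infty)$ and independent of $X$. We write $\bar F=1-F$ and $T_n=L_1+\dots+L_n$ with $T_0=0$. The renewal measure is $U=\sum_{n\ge0}F^{*n}$. Fix $q>0$ and put
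\[ \delta=\E e^{-qL},\qquad \mu=\int_0^\infty e^{-qt}\bar F(t)\,dt=\frac{1-\delta}{q}. \]

A finite signed measure $M$ on $\R$ acts on functions by $Mu(x)=\int u(x+y)M(dy)$. Products of measures are convolutions, $I$ is the unit mass at zero, and $\|\cdot\|$ is the total variation norm. Define
\[ R=\int_0^\infty e^{-qt}p_t\,dt,\qquad Q=\int_0^\infty e^{-qt}p_t\,F(dt),\qquad G=\int_0^\infty e^{-qt}\bar F(t)p_t\,dt=R(I-Q). \]

Let $\zeta\sim\Exp(q)$ be independent of everything else. Under $\mathbf P_0$, denote by $A_+$ and $A_-$ the laws of the supremum and the infimum of $\{X_t:t\le\zeta\}$. Denote by $B_+$ and $B_-$ the laws of the maximum and the minimum of $\{X_{T_n}:n\ge0,\ T_n\le\zeta\}$, which is a killed random walk with defective step law $Q$. The Wiener--Hopf factorisations, see \cite[Section 45]{Sato} and \cite[Chapter XVIII]{Feller}, state that
\[ A_+A_-=qR,\qquad B_+B_-=(1-\delta)(I-Q)^{-1}. \]
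Moreover, the characteristic functions of $A_-$ and $B_-$ are
\begin{equation}\label{Spitzer}
z\mapsto\exp\left(\int_0^\infty e^{-qt}\int_{(-\infty,0)}(e^{izy}-1)\,p_t(dy)\,\pi(dt)\right),
\end{equation}
with $\pi(dt)=dt/t$ and $\pi=\sum_{n\ge1}F^{*n}/n$, respectively.

Let $\chi_\pm$ be the defective laws of the first strict ladder heights of the killed walk. Then $B_\pm=(1-\|\chi_\pm\|)\sum_{n\ge0}\chi_\pm^n$, so that $B_\pm^{-1}=(I-\chi_\pm)/(1-\|\chi_\pm\|)$. We can therefore define
\[ Z_\pm=A_\pm B_\pm^{-1},\qquad D=q^{-1}A_+B_-. \]
The measures $Z_+$ and $Z_-$ are finite signed measures of total mass one on $[0,\infty)$ and $(-\infty,0]$, respectively, and $D$ is a positive measure. The factorisations give
\begin{equation}\label{Algebra}
G=\mu Z_+Z_-,\qquad DZ_-=R,\qquad (I-Q)D=\mu Z_+.
\end{equation}
The Fourier transform of $Z_-$ is \eqref{Spitzer} with $\pi$ equal to
\[ \ell(dt)=\frac{dt}{t}-\sum_{n\ge1}\frac{F^{*n}(dt)}{n}. \]

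\begin{lemma}\label{Plus}
If $u$ is bounded and non-increasing, then $Z_+u\ge A_+u$.
\end{lemma}

\begin{proof}
The function $v=A_+u$ is non-increasing, so $\chi_+v\le\|\chi_+\|v$. Hence $B_+^{-1}v\ge v$.
\end{proof}

The infinite divisibility of densities proportional to $\bar F$ was studied by Steutel \cite{Steutel}. We claim no novelty for the next lemma and prove it for completeness.

\begin{lemma}\label{Age}
Condition \eqref{ID} is equivalent to $\ell\ge0$. It is also equivalent to the mean age $t\mapsto\E[t-\max\{T_n:T_n\le t\}]$ being non-decreasing.
\end{lemma}

\begin{proof}
Let $\Phi(s)=\int_0^\infty e^{-st}\bar F(t)dt=(1-\E e^{-sL})/s$. Expanding $\log(1-\E e^{-sL})$ and differentiating gives
\begin{equation}\label{LogDer}
-\frac{\Phi'(s)}{\Phi(s)}=\int_0^\infty e^{-st}\,t\,\ell(dt),\qquad s>0.
\end{equation}
A law on $[0,\infty)$ is infinitely divisible if and only if minus the logarithmic derivative of its Laplace transform is completely monotone \cite[Section XIII.7]{Feller}. Applied to $\Phi(q+\cdot)/\Phi(q)$, this gives the first claim by uniqueness of Laplace transforms. The mean age is the convolution of $t\bar F(t)$ with $U$, so its Laplace transform is $-\Phi'(s)/(s\Phi(s))$. Being right-continuous, it equals $\int_{(0,t]}s\,\ell(ds)$.
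\end{proof}

\section{The Entry Problem}

A strategy is a sequence $\bar\tau=(\tau_j)_{j\ge1}$ of times in $[0,\infty]$ such that $\tau_j\ge\sigma_{j-1}$, where $\sigma_0=0$ and $\sigma_j=\tau_j+L_j$. We require $\tau_j$ to be a stopping time of the usual filtration of $X$ enlarged by $L_1,\dots,L_{j-1}$. Terms evaluated at an infinite time are zero. The problem is to find $V(x)=\sup_{\bar\tau}J(x,\bar\tau)$, where
\[ J(x,\bar\tau)=\E_x\left[\sum_{j\ge1}\left(\int_{\tau_j}^{\sigma_j}e^{-qt}(h(X_t)-C)\,dt-e^{-q\tau_j}K\right)\right]. \]
The costs $C,K\ge0$ are fixed and not both zero. With interest rate $r$, exit intensity $\lambda$ and probability $1-p<1$ that an exit is a catastrophe, the choice $q=r+(1-p)\lambda$, $F=\Exp(p\lambda)$ gives the idle problem of \cite[Lemma 3.2]{Lempa}. Our standing assumption is the one made there, written for the state $e^X$.

\begin{assumption}\label{SA}
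The payoff $h$ is continuous, non-decreasing and non-constant, with $h(-\infty)=0$ and $Rh<\infty$.
\end{assumption}

Define the \emph{net payoff} $H=h-C-K/\mu$. Since $L_j$ is independent of $(X,\tau_j)$, the strong Markov property gives
\begin{equation}\label{Net}
J(x,\bar\tau)=\E_x\sum_{j\ge1}\int_{\tau_j}^{\sigma_j}e^{-qt}H(X_t)\,dt=\E_x\sum_{j\ge1}e^{-q\tau_j}GH(X_{\tau_j}).
\end{equation}
Multiplying $H$ by a positive constant changes neither the optimal strategies nor ratios of values. Thus any continuous, non-decreasing and non-constant $H$ with $-\infty<H(-\infty)<0$ and $R|H|<\infty$ may be used as a net payoff, whatever $C$ and $K$ are. We also use \eqref{Net} to define $J$ and $V$ for any bounded continuous $H$.

The rule with a closed \emph{entry region} $S$ is $\tau_j=\inf\{t\ge\sigma_{j-1}:X_t\in S\}$. We denote its value by $J_S$ and call $S$ \emph{optimal} if $J_S(x)=V(x)$ for all $x$. A \emph{threshold} $b\in[-\infty,\infty]$ stands for the region $\{x\in\R:x\ge b\}$, whose value we write as $J_b$.

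All our verification arguments rest on the following identity, a version of the usual telescoping argument, cf.\ \cite[Proposition 3.1]{CL}.

\begin{lemma}\label{Gap}
Let $v$ be a Borel function with $|v|\le R\psi<\infty$ for some $\psi\ge0$. Put $Y_t=e^{-qt}v(X_t)$ and $W=v-Qv-GH$. Then, for every strategy,
\[ v(x)-J(x,\bar\tau)=\sum_{j\ge1}\E_x\left[Y_{\sigma_{j-1}}-Y_{\tau_j}+e^{-q\tau_j}W(X_{\tau_j})\right]. \]
\end{lemma}

\begin{proof}
We have $\E_xY_{\sigma_j}=\E_x[e^{-q\tau_j}Qv(X_{\tau_j})]$. The $j$th term is therefore $\E_x[Y_{\sigma_{j-1}}-Y_{\sigma_j}-e^{-q\tau_j}GH(X_{\tau_j})]$. Now sum over $j$, and note that $\E_x|Y_{\sigma_n}|\le\E_x\int_{T_n}^\infty e^{-qt}\psi(X_t)dt\to0$.
\end{proof}

\section{The Solution}

\subsection{Necessary Conditions}

We begin with the value of an arbitrary threshold. Let $\sigma$ be a stopping time of the filtration of $X$ enlarged by all the lifetimes, and let $u$ be Borel and bounded below. The strong Markov property and the lack of memory of $\zeta$ give
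\begin{equation}\label{Sup}
\E_x\left[e^{-q\sigma}A_+u(X_\sigma)\right]=\E_x\left[u\Big(\sup_{\sigma\le t\le\zeta}X_t\Big);\ \sigma<\zeta\right].
\end{equation}

\begin{lemma}\label{Value}
Suppose that $H$ is bounded, or that $H$ is a net payoff and $Z_-\ge0$. Put $f=Z_-H$. Then $J_b=D(f\one_{[b,\infty)})$ for every threshold $b$.
\end{lemma}

\begin{proof}
The case $b=\infty$ is trivial. Otherwise we apply Lemma \ref{Gap} to $v=D(f\one_{[b,\infty)})$. This function is bounded in the first case, and $|v|\le DZ_-|H|=R|H|$ in the second. By \eqref{Algebra} we have $GH=(I-Q)Df$, and so
\begin{equation}\label{Wb}
W=-\mu Z_+(f\one_{(-\infty,b)}).
\end{equation}
This vanishes on $[b,\infty)$, hence at every entry.

Next, $v=A_+u$, where $u=q^{-1}B_-(f\one_{[b,\infty)})$ vanishes on $(-\infty,b)$. On $\{\tau_j<\zeta\}$, the suprema of $X$ over $[\sigma_{j-1},\zeta]$ and $[\tau_j,\zeta]$ coincide. On $\{\sigma_{j-1}<\zeta\le\tau_j\}$, the former is almost surely smaller than $b$, by quasi-left-continuity. Thus \eqref{Sup} gives
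\begin{equation}\label{NoLoss}
\E_xY_{\sigma_{j-1}}=\E_xY_{\tau_j},
\end{equation}
and every term in Lemma \ref{Gap} is zero.
\end{proof}

\begin{lemma}\label{Necessity}
If every bounded payoff satisfying Assumption \ref{SA} has an optimal threshold, then $Z_-\ge0$.
\end{lemma}

\begin{proof}
Let $H$ be bounded, continuous, non-decreasing and non-constant. Then $f=Z_-H$ is continuous and $f(\pm\infty)=H(\pm\infty)$. We show that $f$ is monotone by varying the running cost.

For $c\in\R$, let $V^c$ and $J_b^c=D((f-c)\one_{[b,\infty)})$ be the values for $H-c$. Call $b$ \emph{good for} $c$ if $J_b^c=V^c$ Lebesgue almost everywhere. By \eqref{Net}, $-\infty$ is good for $c\le H(-\infty)$ and $\infty$ is good for $c\ge H(\infty)$. By hypothesis, every other $c$ also has a good threshold. The good pairs $(b,c)$ form a closed subset of $[-\infty,\infty]\times\R$. Indeed, $|V^c-V^{c'}|\le|c-c'|/q$, and $J_b^c(x)$ is continuous at $(b,c)$ unless $b-x$ is an atom of $D$. We make two observations.

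(a) \emph{If $b\in\R$ is good for $c$, then $f(b)=c$.} Otherwise a small move of $b$ in the appropriate direction adds to $J_b^c$ a function $Du$ with $u\ge0$ and $\int u>0$. Such a function is positive on a set of positive measure, which contradicts the definition of $V^c$.

(b) \emph{If $b'<b''$ are good for $c$, then $f=c$ on $(b',b'')$, and hence every threshold between them is good for $c$.} Indeed, $u=(f-c)\one_{[b',b'')}$ satisfies $Du=0$ almost everywhere, so $Ru=Z_-Du=0$ almost everywhere. Every mollification $\tilde u$ of $u$ then satisfies $R\tilde u=0$. By the resolvent equation, $R_s\tilde u=0$ for the resolvents of all orders $s>0$, and so $\tilde u=\lim_{s\to\infty}sR_s\tilde u=0$. Thus $u=0$ almost everywhere.

Now fix $b\in\R$. The set of $c$ with a good threshold in $[-\infty,b]$ and the set of $c$ with one in $[b,\infty]$ are closed and non-empty, and they cover $\R$. They must therefore meet. By (b) and (a), $b$ is good for $c=f(b)$. As this holds for all $b$, observation (b) shows that every level set of $f$ is an interval. A continuous function with this property is monotone, and $f$ is non-decreasing because $f(-\infty)<f(\infty)$.

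Finally, let $H$ converge boundedly and pointwise to $\one_{[0,\infty)}$. It follows that $x\mapsto Z_-([-x,\infty))$ is non-decreasing, that is, $Z_-\ge0$.
\end{proof}

From now on, $N$ denotes a Poisson process with intensity $\eta$.

\begin{lemma}\label{Crash}
If \eqref{ID} fails, there are $a,\eta>0$ such that, for $X_t=x+t-aN_t$, the measure $Z_-$ is not non-negative. It has a convolution inverse, which is a finite signed measure on $(-\infty,0]$.
\end{lemma}

\begin{proof}
By Lemma \ref{Age}, there are $a>0$ and a Borel set $E\subset(0,a)$ with $\int_Ee^{-qt}t\,\ell(dt)<0$. Let $p_t^-$ be the restriction of $p_t$ to $(-\infty,0)$. It differs from the mass $\eta t\one_{\{t<a\}}$ placed at $t-a$ by at most $2\eta^2t^2$ in total variation. Since $\int e^{-qt}(t+t^2)|\ell|(dt)<\infty$, the signed measure $\Lambda=\int e^{-qt}p_t^-\,\ell(dt)$ is finite, with $\|\Lambda\|=O(\eta)$ as $\eta\to0$. By \eqref{Spitzer}, $Z_-$ is the convolution exponential $\exp(\Lambda-\Lambda(\R)I)$. This provides the inverse. Since $0\notin E-a$, it also gives
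\[ Z_-(E-a)=\Lambda(E-a)+O(\eta^2)=\eta\int_Ee^{-qt}t\,\ell(dt)+O(\eta^2), \]
which is negative for small $\eta$.
\end{proof}

\subsection{Sufficient Conditions}

The conditions found above are also sufficient. We write $f^\pm=\max(\pm f,0)$.

\begin{theorem}\label{Main}
Fix the lifetime distribution $F$ and the rate $q$.
\begin{itemize}
\item[(1)] For a given L\'evy process, every payoff satisfying Assumption \ref{SA} has an optimal threshold if and only if $Z_-\ge0$. In that case, an optimal threshold and the value are
\begin{equation}\label{Solution}
x^*=\inf\{x:Z_-h(x)>C+K/\mu\},\qquad V=\frac1q\,A_+B_-\big(Z_-h-C-K/\mu\big)^+.
\end{equation}
\item[(2)] The condition in \textup{(1)} holds for all L\'evy processes if and only if \eqref{ID} holds.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity in (1) is Lemma \ref{Necessity}. Conversely, suppose that $Z_-\ge0$. Then $f=Z_-H$ is continuous and non-decreasing, with $f(-\infty)<0$. Hence $f\one_{[x^*,\infty)}=f^+$, and $v=Df^+$ equals $J_{x^*}$ by Lemma \ref{Value}.

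Apply Lemma \ref{Gap} to $v$ and an arbitrary strategy. As in \eqref{Wb}, $W=\mu Z_+f^-$. The function $f^-$ is bounded, non-negative and non-increasing, so $W\ge0$ by Lemma \ref{Plus}. Moreover, $v=A_+u$ with $u=q^{-1}B_-f^+$ non-negative and non-decreasing. Thus \eqref{Sup} implies
\begin{equation}\label{Super}
\E_xY_\sigma\ge\E_xY_\tau\quad\text{for all stopping times }\sigma\le\tau.
\end{equation}
Every term in Lemma \ref{Gap} is non-negative, and therefore $v=V$.

Necessity in (2) is Lemma \ref{Crash}. If \eqref{ID} holds, then $0\le\ell(dt)\le dt/t$. Formula \eqref{Spitzer} with $\pi=\ell$ is then the characteristic function of an infinitely divisible law, whose L\'evy measure is dominated by that of $A_-$. Hence $Z_-\ge0$.
\end{proof}

\begin{remark}
The invariance found in \cite{Lempa} persists whenever $Z_-\ge0$. Suppose that catastrophes arrive at rate $\kappa$, and that the time from an entry to an exit of either kind has a fixed survival function $\bar F_0$. Then $q=r+\kappa$ and $\bar F(t)=e^{\kappa t}\bar F_0(t)$, for those $\kappa$ for which this defines a lifetime. The function $e^{-qt}\bar F(t)$ does not involve $\kappa$. It determines $\mu$ and, by \eqref{LogDer}, the measure $e^{-qt}\ell(dt)$. Hence $Z_-$ and $x^*$ do not depend on $\kappa$.
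\end{remark}

\begin{remark}
The failure of thresholds does not rely on a degenerate process. In Lemma \ref{Crash}, add a Brownian part with variance $s^2$ and make the jumps normal with mean $-a$ and variance $s^2$. For $s\le1$ we have $\E_0|X_t|=O(\sqrt t+t)$ uniformly. By dominated convergence in \eqref{Spitzer}, the Fourier transform of $Z_-$ converges as $s\to0$ to the one for $s=0$. By L\'evy's continuity theorem, $Z_-$ cannot be a probability measure for small $s$. Thus, without \eqref{ID}, thresholds also fail for some jump diffusion with normal jumps.
\end{remark}

\section{The Counterexamples}

\subsection{Arbitrary Entry Regions}

The idea is to build a problem in which the investor is indifferent between entering and waiting on a whole interval. We then break the tie in a prescribed way while keeping the payoff increasing.

\begin{theorem}\label{Regions}
Suppose that \eqref{ID} fails. Let $S\subset\R$ be bounded below, contain a half-line, and be the closure of its interior. Then there are a process $X_t=x+\alpha t-aN_t$ with $\alpha,a,\eta>0$ and a smooth, strictly increasing payoff satisfying Assumption \ref{SA} for which $S$ is the unique optimal entry region.
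\end{theorem}

\begin{proof}
Take $X$ from Lemma \ref{Crash}. We rescale it in Step 3.

\emph{Step 1: a critical point.} Let $H_0(x)=\arctan(x/s)$ and $f_0=Z_-H_0$. As $s\downarrow0$, the measure $f_0'(x)dx$ converges weakly to a positive multiple of the reflection of $Z_-$. We can thus fix $s$ such that $f_0'$ takes a negative value. For $x<0$ and $y\le0$, the ratio $H_0'(x+y)/H_0'(x)$ lies in $(0,1]$, and it tends to one as $x\to-\infty$. By dominated convergence, $f_0'(x)/H_0'(x)\to1$ as $x\to-\infty$. Hence $f_0'$ has a smallest zero. After translating $H_0$ and subtracting a constant, we have
\[ f_0(0)=f_0'(0)=0,\qquad f_0<0<f_0'\ \text{ on }(-\infty,0). \]
All derivatives of $H_0$ and $f_0$ are bounded, and $H_0(-\infty)=f_0(-\infty)<0$.

\emph{Step 2: an interval of indifference.} Let $\theta$ be smooth, non-negative and non-increasing, equal to one on $(-\infty,-2]$, and positive exactly on $(-\infty,-1)$. Put
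\[ f_1(x)=f_0(x)\theta(x/\varepsilon),\qquad H_1=Z_-^{-1}f_1. \]
The difference $f_1-f_0$ vanishes on $(-\infty,-2\varepsilon]$. Its derivative is $O(\varepsilon)$ on $[-2\varepsilon,0]$, because $f_0=O(\varepsilon^2)$ and $f_0'=O(\varepsilon)$ there. Since $Z_-^{-1}$ is finite and carried by $(-\infty,0]$, the same two statements hold for $H_1-H_0$. Fix $\varepsilon$ so small that $H_1'>0$ on $(-\infty,0]$, and choose $\varepsilon'>0$ with $H_1'>0$ on $(-\infty,\varepsilon']$.

Let $\nu_1\ge0$ be smooth, non-decreasing and positive exactly on $(0,\infty)$, with constant slope $1+\sup|H_1'|$ on $[\varepsilon',\infty)$. As $H_0'$ decays only polynomially, there is $c>0$ with
\begin{equation}\label{Slack}
(H_1+\nu_1)'(x)\ge c\min(1,e^{qx/2}),\qquad x\in\R.
\end{equation}
The function $-f_1$ is non-negative, non-increasing and positive exactly on $(-\infty,-\varepsilon)$. The law $A_+$ charges every neighbourhood of zero. By Lemma \ref{Plus}, the function
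\[ W_1=-GH_1=\mu Z_+(-f_1) \]
is therefore positive on $(-\infty,-\varepsilon)$. It vanishes on $[-\varepsilon,\infty)$, since $Z_+$ is carried by $[0,\infty)$.

\emph{Step 3: breaking the tie.} An increasing affine change of the state variable preserves the class of processes in the theorem. We may thus assume that $[0,\infty)\subset S\subset(-\varepsilon,\infty)$. Choose non-negative $\omega,\nu_2\in C_c^\infty(\R)$ with
\[ \{\omega>0\}=(-2\varepsilon,0)\setminus S,\qquad \{\nu_2>0\}=(-\varepsilon,1)\cap\operatorname{int}S. \]
Let $\mathcal Au=u'+\eta(u(\cdot-a)-u)$ be the generator of $X$, and put
\[ H_2=\sum_{n\ge0}Q^n(q-\mathcal A)\omega,\qquad\text{so that}\qquad GH_2=R(q-\mathcal A)\omega=\omega. \]
The function $(q-\mathcal A)\omega$ is smooth with compact support. We have $\|Q\|<1$. Also, since $X_t-X_0\le t$, the function $u(x)=e^{qx/2}$ satisfies $Qu\le\E[e^{-qL/2}]u$. It follows that $H_2$ is smooth, and that $|H_2|$ and $|H_2'|$ are bounded by a multiple of $\min(1,e^{qx/2})$. For $\vartheta>0$ define
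\[ \nu=\nu_1+\vartheta\nu_2,\qquad H=H_1+\nu-\vartheta H_2. \]
By \eqref{Slack}, $H'>0$ when $\vartheta$ is small. Moreover, $H(-\infty)=H_0(-\infty)<0$ and $H$ grows at most linearly. Hence $H$ is a net payoff.

\emph{Step 4: verification.} Apply Lemma \ref{Gap} to $v=R\nu$. Here $W=G(\nu-H)=W_1+\vartheta\omega$, and
\[ v(x)-J(x,\bar\tau)=\sum_{j\ge1}\E_x\left[\int_{\sigma_{j-1}}^{\tau_j}e^{-qt}\nu(X_t)\,dt+e^{-q\tau_j}W(X_{\tau_j})\right]. \]
Both $\nu$ and $W$ are non-negative, with $\{\nu>0\}=\operatorname{int}S$ and $\{W=0\}=S$. The right hand side is thus non-negative, and it is zero for the region $S$. Hence $J_S=v=V$.

Let $S'\ne S$ be closed. Then there is a point $x$ in $S'\setminus S$ or in $(\operatorname{int}S)\setminus S'$. In either case, the term $j=1$ is strictly positive for the region $S'$ and the initial state $x$. So $S'$ is not optimal.
\end{proof}

\subsection{The Loss of Value}

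Theorem \ref{Regions} does not say how much is lost by using a simpler region. For light-tailed lifetimes, almost everything can be lost, even if the region is tailored to the initial state.

\begin{theorem}\label{Loss}
Suppose that $\E e^{cL^2}<\infty$ for all $c>0$. For every $n\ge1$ and $\varepsilon>0$, there are a process $X_t=x+t-aN_t$ and a bounded payoff satisfying Assumption \ref{SA} such that $V(0)>0$ and
\[ J_S(0)\le\varepsilon V(0) \]
whenever $S$ is a union of at most $n$ closed intervals, bounded or not.
\end{theorem}

We arrange that entry is valuable only in many short windows of time, which the investor can hit only by waiting before each of them. The windows come from the following lemma.

\begin{lemma}\label{Variance}
Under the assumption of Theorem \ref{Loss}, let $m_k=\int_0^\infty s^k\bar F(s)ds$ and let $\xi_k$ have density $s^k\bar F(s)/m_k$. Then $\liminf_{k\to\infty}\Var\xi_k=0$.
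\end{lemma}

\begin{proof}
Each variance is positive, so otherwise $\Var\xi_k\ge d>0$ for all $k\ge0$. With $e_k=m_{k+1}/m_k$ we have
\[ \Var\xi_k=e_k(e_{k+1}-e_k)\le\tfrac12(e_{k+1}^2-e_k^2). \]
Hence $e_k^2\ge2dk$, and $m_{2k}=m_1e_1\cdots e_{2k-1}\ge m_1(2d)^{k-1/2}(k-1)!$ for $k\ge1$. The series $\sum_kd^{-k}m_{2k}/k!$ then diverges. But its sum is $\int_0^\infty e^{s^2/d}\bar F(s)ds\le\E[Le^{L^2/d}]<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Loss}]
\emph{Step 1: one window.} Put $\rho=q+\eta$ and $\phi_0(z)=\min(z^+,1)/(1-e^{-1})$. Let $\xi'$ have the probability density $e^{-z}\phi_0(z)$ and be independent of $\xi_k$. The density of $\xi_k-\xi'/\rho$ is
\[ \gamma(u)=\frac{\rho}{m_k}\int_0^\infty s^k\bar F(s)\,e^{-\rho(s-u)}\phi_0(\rho(s-u))\,ds. \]
It is continuous and decays exponentially in both directions. By Lemma \ref{Variance}, its variance can be made arbitrarily small. By Chebyshev's inequality its maximum $\gamma(u_*)$ is then arbitrarily large. Fix $k\ge1$ and $\eta$ such that
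\begin{equation}\label{Peak}
\gamma(u_*)\ge\frac{2n}{\varepsilon}\left(4+\frac1{\E L}\right).
\end{equation}

\emph{Step 2: placing the windows.} The function $\Psi(y)=\int\gamma(y-t)U(dt)$ is bounded and tends to zero as $y\to-\infty$. By the renewal theorem \cite[Section XI.1]{Feller}, $\Psi(y)-\Psi_\infty(y)\to0$ as $y\to\infty$, where $\Psi_\infty\ge0$ is continuous, has a period $d$, and has mean $1/\E L$. Indeed, if $F$ is not arithmetic, then $\Psi_\infty$ is constant and we take $d=1$. If $F$ has span $d$, then $\Psi_\infty(y)=(d/\E L)\sum_{i\in\mathbf Z}\gamma(y-id)$.

Choose $\Delta_0$ such that $\Psi\le\Psi_\infty+1$ outside $[-\Delta_0,\Delta_0]$. By uniform convergence of Riemann sums, there is an integer $l\ge\sup\Psi$ such that
\[ \sum_{j=1}^l\Psi_\infty(y+jd/l)\le l(1+1/\E L)\quad\text{for all }y. \]
Let $\Delta>2\Delta_0+|u_*|$ be a multiple of $d$ with $l\bar F(\Delta)\le1/2$. Put
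\[ y_j=j(\Delta+d/l),\qquad \Gamma(t)=\sum_{j=1}^l\gamma(y_j-t). \]
For any $b\in\R$, at most one of the points $y_j-b$ lies in $[-\Delta_0,\Delta_0]$. Therefore
\begin{equation}\label{Renewal}
\int\Gamma(b+t)\,U(dt)=\sum_{j=1}^l\Psi(y_j-b)\le l(3+1/\E L).
\end{equation}

\emph{Step 3: the payoff.} Define
\[ w_i(s)=\bar F(s)e^{-\rho s}\frac{(\eta s)^i}{i!},\qquad \phi(y)=\frac{\rho\,k!}{\eta^km_k}\sum_{j=1}^le^{\rho y_j}\phi_0(\rho(y-y_j)). \]
The function $\phi$ is continuous and non-decreasing, vanishes on $(-\infty,0]$, and is constant on $[y_l+1/\rho,\infty)$. Substitution shows that
\[ \int_0^\infty w_k(s)\phi(t+s)\,ds=e^{\rho t}\Gamma(t). \]
Nothing so far depends on $a$. For $a\ge y_l+1/\rho$, take the bounded net payoff
\[ H(x)=\phi(x+ka)-\frac{\phi(\infty)}{\mu}\sum_{i<k}\int_0^\infty w_i(s)\,ds. \]
Conditioning on the number of jumps after entry, we get for $t\ge0$ and integers $j\ge0$
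\[ GH(t-ja)=\sum_{i\ge0}\int_0^\infty w_i(s)\Big[\phi\big(t+s+(k-i-j)a\big)-\phi(\infty)\one_{\{i<k\}}\Big]ds. \]
If $j=0$, the terms with $i<k$ vanish and those with $i>k$ are non-negative. Hence
\begin{equation}\label{Lower}
GH(t)\ge e^{\rho t}\Gamma(t),\qquad t\ge0.
\end{equation}
For any $j$, the terms with $i<k$ are non-positive. Apart from the term $(i,j)=(k,0)$, the remaining ones have $i+j>k$, so their integrands vanish unless $t+s>a$. Since $\sum_iw_i(s)\le e^{-qs}$, they sum to at most $q^{-1}\phi(\infty)e^{-q(a-t)^+}$. As $t+(a-t)^+\ge(a+t)/2$, we obtain under $\mathbf P_0$
\begin{equation}\label{Upper}
e^{-qt}GH(X_t)\le e^{\eta t}\Gamma(t)\one_{\{N_t=0\}}+q^{-1}\phi(\infty)e^{-qa/2}e^{-qt/2}.
\end{equation}
Every strategy has $\tau_j\ge T_{j-1}$, and thus $\E_0\sum_je^{-q\tau_j/2}\le(1-\E e^{-qL/2})^{-1}$. Fix $a$ so large that the last term of \eqref{Upper} contributes at most one to the value of any strategy.

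\emph{Step 4: comparison.} For $j\le l$, let $\tau_j=y_j-u_*$ if $N$ has not jumped by that time and $L_1,\dots,L_{j-1}\le\Delta$. In all other cases let $\tau_j=\infty$. This is a strategy, and the condition on the lifetimes has probability at least $1/2$. By \eqref{Net} and \eqref{Lower},
\[ V(0)\ge\frac12\sum_{j=1}^l\Gamma(y_j-u_*)\ge\frac l2\,\gamma(u_*). \]

Now let $S$ be a union of at most $n$ closed intervals. Let $t_1,t_2,\dots$ be the entry times that its rule produces along the path $t\mapsto t$. The time $t_i$ depends only on $L_1,\dots,L_{i-1}$, and $\tau_i=t_i$ on $\{\tau_i<\infty,\ N_{\tau_i}=0\}$. Since $N$ is independent of the lifetimes, \eqref{Upper} gives
\[ J_S(0)\le1+\E\sum_i\Gamma(t_i). \]
There is no waiting inside an interval of $S$. The times $t_i$ in that interval therefore form an initial segment of a renewal sequence started from the first of them. By \eqref{Renewal}, each interval contributes at most $l(3+1/\E L)$. Thus $J_S(0)\le nl(4+1/\E L)$, which is at most $\varepsilon V(0)$ by \eqref{Peak}.
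\end{proof}

The tail assumption in Theorem \ref{Loss} cannot be replaced by the mere failure of \eqref{ID}. This follows from the next result and the Erlang example in Section 6.

\begin{proposition}\label{Guarantee}
Suppose that, for some $\lambda,t_0>0$, the function $e^{\lambda t}\bar F(t)$ is non-decreasing and $\bar F(t+t_0)\le\bar F(t)/2$ for all $t\ge0$. Then, for every L\'evy process and every payoff satisfying Assumption \ref{SA}, there is a threshold $b$ with $J_b\ge\frac12e^{-\lambda t_0}V$.
\end{proposition}

\begin{proof}
The first assumption gives $\bar F(t)=\int_{[0,t]}e^{-\lambda(t-s)}\pi(ds)$ for a positive measure $\pi$. Its mass is $\lambda\E L$, which is finite by the second assumption. Put $\tilde H=\int e^{-qs}p_sH\,\pi(ds)$. Then $R|\tilde H|\le\lambda\E[L]\,R|H|$, and $\tilde H$ is a net payoff. Mark with a tilde the objects of the problem with this net payoff and $\Exp(\lambda)$ lifetimes. By construction, $\tilde G\tilde H=GH$.

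Exponential lifetimes satisfy \eqref{ID}. The proof of Theorem \ref{Main} thus provides a threshold $b$ such that $\tilde V-\tilde Q\tilde V\ge GH$, with equality on $[b,\infty)$, and $Y_t=e^{-qt}\tilde V(X_t)$ satisfies \eqref{Super}. Since $\bar F(t)\ge e^{-\lambda t}$, we get $Q\tilde V\le\tilde Q\tilde V$. Lemma \ref{Gap} now yields $V\le\tilde V$.

Use the threshold $b$ in the original problem, and consider the non-negative, non-decreasing function $y(s)=\sum_j\E_x[Y_{\tau_j}-Y_{\tau_j+s}]$. The equality on $[b,\infty)$ gives
\[ J_b(x)=\int_0^\infty\lambda e^{-\lambda s}y(s)\,ds\ge e^{-\lambda t_0}y(t_0). \]
We have $\tilde V=A_+u$ with $u=0$ below $b$, so \eqref{NoLoss} holds. Telescoping then gives $\tilde V(x)=\E y(L)$. By the second assumption and \eqref{Super},
\[ \E y(L)-y(t_0)\le\tfrac12\E[y(t_0+L)-y(t_0)]=\tfrac12\sum_j\E_x[Y_{\tau_j+t_0}-Y_{\sigma_j+t_0}]\le\tfrac12\tilde V(x). \]
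Hence $y(t_0)\ge\tilde V(x)/2\ge V(x)/2$.
\end{proof}

\section{Some Illustrations}

\subsection{Erlang Lifetimes}

Suppose that a project is terminated by the $n$th shock of a Poisson process after entry. Choose the time unit so that the shocks have intensity one, and put $z_k=e^{2\pi ik/n}$. Then
\[ \Phi(s)=\frac{(1+s)^n-1}{s(1+s)^n}=(1+s)^{-n}\prod_{k=1}^{n-1}(1+s-z_k), \]
and \eqref{LogDer} gives
\[ t\,\ell(dt)=e^{-t}\Big(n-\sum_{k=1}^{n-1}e^{z_kt}\Big)dt. \]
If $n\le4$, each of $z_1,\dots,z_{n-1}$ has a non-positive real part, so the bracket is at least one. Thus \eqref{ID} holds, and \eqref{Solution} solves the problem for every L\'evy process. For $n=1$, the measure $Z_-$ is the law of the infimum of $X$ up to an independent $\Exp(q+1)$ time.

If $n\ge5$, the terms $k=1$ and $k=n-1$ add up to $2e^{t\cos(2\pi/n)}\cos(t\sin(2\pi/n))$. Here $\cos(2\pi/n)$ is positive and exceeds the real parts of the other $z_k$ in the sum. The bracket is therefore negative at large multiples of $2\pi/\sin(2\pi/n)$, and Theorem \ref{Regions} applies.

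For every $n$, the function $e^t\bar F(t)=\sum_{i<n}t^i/i!$ is non-decreasing and $\bar F(t+s)\le\bar F(t)\bar F(s)$. Proposition \ref{Guarantee} thus applies with $\lambda=1$ and $t_0$ the median. For fixed $n\ge5$, the optimal region can have infinitely many components, but a threshold always secures a fixed fraction of the value.

\subsection{Weibull and Bounded Lifetimes}

Log-convex densities on $(0,\infty)$ are infinitely divisible \cite[Theorem 51.4]{Sato}. Hence \eqref{ID} holds for every lifetime with a decreasing hazard rate, and in particular for $\bar F(t)=e^{-t^\beta}$ with $0<\beta\le1$.

For $\beta>1$, the function $\log\int_0^\infty e^{(s-q)t-t^\beta}dt$ grows polynomially in $s$. By the L\'evy--Khintchine formula, the logarithmic moment generating function of a non-degenerate infinitely divisible law on $[0,\infty)$ grows at least exponentially. So \eqref{ID} fails, and the same argument applies to every bounded lifetime. For $\beta>2$ and for bounded lifetimes, Theorem \ref{Loss} applies as well.

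For $1<\beta\le2$, Theorem \ref{Regions} shows that thresholds need not be optimal. We have not determined whether they secure a fixed fraction of the value in this range.

\begin{thebibliography}{99}

\bibitem{AI} H. Albrecher and J. Ivanovs, Strikingly simple identities relating exit problems for L\'evy processes under continuous and Poisson observations, \emph{Stochastic Process. Appl.} 127 (2017).

\bibitem{BM} O. Boxma and M. Mandjes, A decomposition for L\'evy processes inspected at Poisson moments, arXiv:2110.12256.

\bibitem{BL} S. Boyarchenko and S. Levendorski\u{\i}, \emph{Irreversible Decisions under Uncertainty}, Springer, 2007.

\bibitem{CIJ} S. Christensen, A. Irle and S. J\"urgens, Optimal multiple stopping with random waiting times, arXiv:1205.1966.

\bibitem{CL} S. Christensen and J. Lempa, Resolvent-techniques for multiple exercise problems, arXiv:1309.7210.

\bibitem{DL} E. Dahlgren and T. Leung, An optimal multiple stopping approach to infrastructure investment decisions, arXiv:1502.00861.

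\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{Lempa} J. Lempa, A class of solvable multiple entry problems with forced exits, arXiv:1610.02877.

\bibitem{LYZ} T. Leung, K. Yamazaki and H. Zhang, Optimal multiple stopping with negative discount rate and random refraction times under L\'evy models, arXiv:1505.07313.

\bibitem{LZ} M. Long and H. Zhang, On the optimality of threshold type strategies in single and recursive optimal stopping under L\'evy models, arXiv:1707.07797.

\bibitem{Mordecki} E. Mordecki, Optimal stopping and perpetual options for L\'evy processes, \emph{Finance Stoch.} 6 (2002).

\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

\bibitem{Steutel} F. W. Steutel, Infinitely divisible renewal distributions, \emph{Ann. Math. Statist.} 40 (1969), 1109--1113.

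\bibitem{Surya} B. A. Surya, An approach for solving perpetual optimal stopping problems driven by L\'evy processes, \emph{Stochastics} 79 (2007).

\bibitem{Wang} H. Wang, A sequential entry problem with forced exits, \emph{Math. Oper. Res.} 30 (2005).

\end{thebibliography}

\end{document}
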